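# Learning a Finite Class from Strongly Mixing Data via Block Quantiles and Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how long a strongly mixing time series must be in order to learn a class of $p$ hypotheses. When the mixing coefficients decay as $k^{-r}$, the available upper bounds are polynomial in $p$, whereas the available lower bound is logarithmic. We show that neither order is correct. With $N$ independent trajectories and a fixed accuracy, the necessary and sufficient length is $2^{(1+o(1))\sqrt{2\log_2 p/(rN)}}$ as $\log p/N\to\infty$. Beyond this length, we find the exact exponent of the minimax excess risk, in both the realizable and the agnostic setting. A block quantile rule attains it, while empirical risk minimization can miss it by a polynomial factor. The analysis rests on a mutual information generalization bound for strongly mixing data, whose leading constant is also sharp.

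**Key Words:** Minimax rate; Mutual information; Occam's razor; Sample complexity; Strong mixing.

## 1 Introduction

Choosing among finitely many hypotheses is the most basic problem of statistical learning. One example is feature selection, where the goal is to find the relevant variable among $p$ candidates. Another is model selection, where $p$ given predictors are compared on validation data. For independent observations, Occam's razor says that a sample of order $\log p$ suffices (Blumer et al., 1987). Many data sets instead consist of a few long trajectories, and the strong mixing condition of Rosenblatt (1956), or $\alpha$-mixing, is the weakest of the classical conditions on their dependence.

One line of work recovers Occam's razor under a stronger condition. Under $\beta$-mixing, distant blocks can be coupled with independent ones. A length polynomial in $\log p$ then suffices, even when the coefficients decay polynomially (Yu, 1994; see also Hanneke and Yang, 2019; Deb and Mukherjee, 2024). No such dimension-free coupling exists under $\alpha$-mixing (Dehling, 1983). If the $\alpha$-mixing coefficients decay geometrically, Bernstein-type inequalities take its place (Modha and Masry, 1996; Merlevède et al., 2009; Steinwart and Christmann, 2009).

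A second line of work allows the polynomial decay $\alpha(k)=O(k^{-r})$. The Fuk–Nagaev inequality (Rio, 2017, Chapter 6) bounds the probability of a fixed deviation of one average by $O(T^{-r})$, where $T$ is the length of the series. This order cannot be improved, so the union bound handles only $p=o(T^r)$ hypotheses. The PAC-Bayesian bounds of Alquier and Guedj (2018) likewise pay a power of $p$. To our knowledge, the exponential gap between $\log p$ and $p^{1/r}$ has remained open.

In this article, we close this gap. All logarithms are to base 2. For $N$ independent trajectories of length $T$, the problem is governed by the ratio
$$\theta=\frac{2\log p}{rN\log^2T}.$$
If $0<\theta<1$, the minimax excess risk is
$$T^{-\kappa\sqrt{1-\theta}+o(1)},$$
where $\kappa=r/(1+r)$ in the realizable setting, and $\kappa=\min\{1/2,\,r/(1+r)\}$ in the agnostic setting. If $\theta>1$, no learner improves on random guessing in the worst case.

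Our contributions are threefold.

First, we show that slow strong mixing permits a superpolynomial number of hypotheses. We replace the union bound with an information inequality. To select a hypothesis that is misleading on both halves of a time window, one needs more information about the window than about an average half. The surplus is about $r\log n$ bits for a window of length $n$. Summed over the dyadic scales, it gives $(r/2)\log^2T$.

Second, we prove a matching lower bound for all learners, including improper ones. It holds for stationary processes, and for the task of finding a single relevant binary feature with a known input distribution. Hence $\alpha$-mixing and $\beta$-mixing at the same polynomial rate have superpolynomially different sample complexities.

Third, we obtain the sharp counterpart of the generalization bound of Russo and Zou (2016) and Xu and Raginsky (2017). We also show that empirical risk minimization is not minimax optimal in the agnostic setting.

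Several ingredients come from earlier work. Dimension-free covariance inequalities in Hilbert space under strong mixing go back to Dehling and Philipp (1982). Doubling recursions are classical for $\rho$-mixing sums (Ibragimov, 1975; Shao, 1995), and a squared logarithm arises in a similar way in the pseudorandom generator of Impagliazzo et al. (1994). Block quantiles are a variant of the median of means (see Lugosi and Mendelson, 2019). The tensorization of maximal correlation is a standard tool for building mixing counterexamples (see Bradley, 2005).

Section 2 sets up the problem, Section 3 presents the procedure, and Section 4 states its guarantees and their converses. The Appendix contains an additional result and all the proofs.

## 2 Problem Formulation

We first describe the data, and then the learning task.

### 2.1 Time-dependent data

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. For a stationary process $(Z_t)_{t\in\mathbb Z}$, let $\alpha(k)$ be this coefficient between $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge k)$. Fix constants $r>0$ and $c_0>0$. We impose two conditions.

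**(A1)** The data $\mathcal D$ consist of $N$ independent copies of $(Z_1,\ldots,Z_T)$.

**(A2)** The process is stationary, and $\alpha(k)\le c_0k^{-r}$ for all $k\ge1$.

Condition (A1) includes the case of a single trajectory. Condition (A2) does not require summable coefficients, and it does not restrict the space in which $Z_t$ takes its values.

### 2.2 Hypotheses and risk

Let $\mathcal H$ be a class of $p$ hypotheses, with a loss $\ell(h,z)\in[0,1]$. Write $R(h)=\mathbb E\,\ell(h,Z_1)$, and let $\widehat R(h)$ be the average loss over $\mathcal D$. The excess risk of an output $\widehat h$ is $R(\widehat h)-\min_{h\in\mathcal H}R(h)$. The setting is *realizable* if the minimum is zero, and *agnostic* if it is unrestricted. Define
$$\kappa=\frac r{1+r}\ \text{ (realizable)},\qquad \kappa=\min\Big\{\frac12,\frac r{1+r}\Big\}\ \text{ (agnostic)}.$$

All our lower bounds concern the following class.

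**Example 1 (one relevant feature).** Let $Z_t=(X_t,Y_t)\in\{\pm1\}^p\times\{\pm1\}$, with the zero-one loss. The class consists of the coordinates $h_j(x)=x_j$, $j=1,\ldots,p$. A learner may be randomized, and may output any classifier on $\{\pm1\}^p$.

## 3 Learning Procedure

Throughout, $T$ is large, $L=\log T$, and $\eta=L^{-1/4}$.

### 3.1 The main algorithm

We score each hypothesis by a high quantile of its losses over many blocks. A poor hypothesis can then win only by looking good on nearly every block.

**Algorithm 1.** Block quantile rule, with an integer block length $1\le m\le T/L$.

- **Step 1.** Lay out the blocks.
  - (1a) A *window of level 0*, or *block*, consists of $m$ consecutive times.
  - (1b) A *window of level $d$* consists of two windows of level $d-1$, separated by $\lfloor2^dm/L^2\rfloor$ unused times.
  - (1c) Set $D=\lfloor\log\{T/(mL)\}\rfloor$. In each trajectory, place as many consecutive windows of level $D$ as fit.
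- **Step 2.** For each block $B$ and each $h\in\mathcal H$, compute the average loss $\widehat R_B(h)$ on $B$.
- **Step 3.** Let $Q(h)$ be the smallest $x$ such that $\widehat R_B(h)\le x$ for at least a fraction $1-\eta$ of all blocks.
- **Step 4.** Return a minimizer $\widehat h$ of $Q$.

A window of level $D$ has length at most $2^Dm(1+D/L^2)\le2T/L$. The blocks therefore cover at least a fraction $1-3/L$ of the data.

### 3.2 The cost of selection

The next result is the basis of our upper bounds. It measures the mutual information $I(\cdot\,;\cdot)$ needed to select an index that is atypical on many blocks.

**Proposition 1.** *Suppose (A1) and (A2) hold, and let $\mathcal J$ be countable. For each block $B$ and $j\in\mathcal J$, let $W_B(j)\in\{0,1\}$ be a function of the observations in $B$, with $\mathbb EW_B(j)\le\eta$. Let $\overline W(j)$ be its average over all blocks. Then every $\mathcal J$-valued random variable $J$ satisfies*
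$$\frac{I(J;\mathcal D)}N\ \ge\ \frac r2\,(L^2-\log^2m)\,\mathbb E\overline W(J)-CL^{7/4},$$
*where $C$ depends only on $r$ and $c_0$.*

This explains the choice of $m$. A block estimates a risk to within about $m^{-\kappa}$, so long blocks are preferable. On the other hand, a selection from $\mathcal H$ carries at most $\log p$ bits, and we need this to be less than $(rN/2)(L^2-\log^2m)$. The longest admissible blocks have length about $T^{\sqrt{1-\theta}}$.

## 4 Minimax Theory

We consider sequences of problems satisfying the following condition.

**(C1)** $T\to\infty$, and $2\log p/(rN\log^2T)\to\theta$.

The number of trajectories may stay fixed, or grow at any rate. We begin with the guarantee for Algorithm 1.

**Theorem 1 (Upper bound).** *Suppose (A1), (A2) and (C1) hold with $\theta<1$. Let $0<x<\kappa\sqrt{1-\theta}$, and take $m=\lceil T^y\rceil$ with $x/\kappa<y<\sqrt{1-\theta}$. Then Algorithm 1 has excess risk at most $T^{-x}$ with probability tending to one, uniformly over classes, losses and processes. In the realizable setting, the same holds for every rule that returns some $h\in\mathcal H$ with $\widehat R(h)=0$.*

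We next show that neither the exponent nor the threshold $\theta=1$ can be improved.

**Theorem 2 (Lower bound).** *Consider Example 1 under (A1) and (C1), and any sequence of learners.*

*(a) Let $0<\theta<1$ and $x>\kappa\sqrt{1-\theta}$. In either setting, there are processes satisfying (A2) for which the excess risk exceeds $T^{-x}$ with probability tending to one.*

*(b) Let $\theta>1$ and $\varepsilon>0$. There are realizable processes satisfying (A2), with $X_t$ uniform on the cube, for which $R(\widehat h)\ge1/2-\varepsilon$ with probability tending to one.*

The two theorems determine the sample complexity. Let $T^*(p,\varepsilon,N)$ be the smallest $T$ with the following property. For every class of size $p$ and every loss, some learner has excess risk at most $\varepsilon$ with probability at least $2/3$, for all processes in the given setting that satisfy (A2).

**Corollary 1 (Sample complexity).** *Suppose $\log p/N\to\infty$, $\varepsilon\le1/4$, and $\log^2(1/\varepsilon)=O(\log p/N)$. Then*
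$$\log^2T^*(p,\varepsilon,N)=\{1+o(1)\}\left\{\frac{2\log p}{rN}+\frac{\log^2(1/\varepsilon)}{\kappa^2}\right\}.$$

With independent data, the costs of the class size and of the accuracy multiply, so their logarithms add. Under strong mixing, the squares of their logarithms add. The two dimensions of the data also play very different roles: the admissible value of $\log p$ is linear in $N$, but only quadratic in $\log T$.

Our last theorem applies to an arbitrary learning algorithm.

**Theorem 3 (Generalization).** *Suppose (A1) and (A2) hold.*

*(a) Every learner whose output lies in a countable class satisfies*
$$\mathbb E|R(\widehat h)-\widehat R(\widehat h)|\ \le\ \frac{2I(\widehat h;\mathcal D)}{rN\log^2T}+C(\log T)^{-1/4},$$
*where $C$ depends only on $r$ and $c_0$.*

*(b) For any $0<\tau'<\tau<1$, all large $T$ and all $N$, there are a class, a process and a learner for which the first term on the right is at most $\tau$, while the left side is at least $\tau'$.*

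For independent data, the corresponding bound is of order $\{I(\widehat h;\mathcal D)/(NT)\}^{1/2}$. Applying (a) to the hypothesis with the largest deviation gives a uniform law of large numbers whenever $\log p=o(N\log^2T)$.

We make two remarks on scope. The results identify exponents, and do not determine the factors $T^{o(1)}$ or the behavior at $\theta=1$. Moreover, the choice of $m$ in Theorem 1 uses the value of $r$.

# Appendix

## A Additional Result

One long run of favorable losses can distort an average, but has little effect on a high block quantile. This separates empirical risk minimization from Algorithm 1.

**Proposition 2.** *Consider Example 1 under (A1) and (C1), with $1/4<\theta<1$ and $x>1-\sqrt\theta$. There are processes satisfying (A2) for which, with probability tending to one, every minimizer of $\widehat R$ over $\mathcal H$ has excess risk above $T^{-x}$.*

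Comparing with Theorem 1, empirical risk minimization is polynomially suboptimal in the agnostic setting when $(1-\kappa^2)/(1+\kappa^2)<\sqrt\theta<1$. For $r\ge1$, this is the range $9/25<\theta<1$.

## B Proofs

The constant $C$ may change from line to line. It depends only on $r$, $c_0$, and the parameter $s$ where that appears. Two auxiliary lemmas are proved in Section B.7. We use the following published results.

*Grothendieck's inequality* (with the constant of Krivine, 1979). If a finite real matrix satisfies $|\sum M_{xy}f_xg_y|\le1$ for all signs $f_x,g_y$, then $|\sum M_{xy}\langle u_x,v_y\rangle|\le2$ for all vectors $u_x,v_y$ in the unit ball of a Hilbert space.

*Tensorization* (Csáki and Fischer, 1963; Witsenhausen, 1975). Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent across $j$, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.

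We also use that a $\mathcal B$-measurable variable $\xi\in[0,1]$ satisfies
$$\mathbb E|\mathbb E(\xi\mid\mathcal A)-\mathbb E\xi|\le2\min\{\alpha(\mathcal A,\mathcal B),\ \mathbb E\xi\}.\tag{1}$$
Indeed, the left side equals $2\sup_{A\in\mathcal A}\operatorname{cov}(1_A,\xi)$, and $\xi=\int_0^11\{\xi>z\}\,dz$.

### B.1 Proof of Proposition 1

We may assume $I(J;\mathcal D)<\infty$. By independence, $I(J;\mathcal D)$ is at least the sum of the informations between $J$ and the individual trajectories. Each of these is at least the information between $J$ and any one of its windows of level $D$. By averaging, it suffices to prove the inequality for one such window, with $N=1$ and with $\overline W$ averaged over that window.

Set $d_0=\lceil2\log L\rceil$. If $D\le d_0$, then $L^2-\log^2m\le CL\log L$, and the claim is trivial. So assume $D>d_0$.

For a subwindow $v$, let $Z_v$ denote the observations in its blocks, and let $W_v(j)$ be the average of $W_B(j)$ over those blocks. Distinct subwindows of level $d-1$ are at distance at least $2^dm/L^2$. The mixing coefficient at that distance is at most
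$$a_d=c_0L^{2r}(2^dm)^{-r}.$$

**Step 1.** We bound the probability that a fixed index is atypical on a window. Let $v$ have level $d\ge d_0$. It contains $K=2^{d_0}\in[L^2,2L^2]$ subwindows of level $d-d_0$. Partition its blocks into groups of size $K$, each consisting of the blocks in the same relative position of these subwindows.

Apply (1) successively to the $K$ binary variables of a group. This shows that their joint law is within total variation distance $2Ka_{d-d_0+1}$ of the product of their marginals. By Hoeffding's inequality, their average exceeds $2\eta$ with probability at most $e^{-2K\eta^2}+2Ka_{d-d_0+1}$.

If $W_v(j)>3\eta$, then more than a fraction $\eta$ of the groups have an average above $2\eta$. Since $K\eta^2\ge L^{3/2}$ and $2^dm\le2^L$, Markov's inequality gives
$$\mathbb P\{W_v(j)>3\eta\}\le CL^{4r+3}(2^dm)^{-r}.\tag{2}$$

**Step 2.** We accumulate information across the levels. Let $v$ have level $d>d_0$, with halves $v'$ and $v''$. Set $\lambda_d=r\log(2^dm)\in[0,rL]$. By (2), Lemma 1 applies to the sets $\{j:W_{v'}(j)>3\eta\}$ and $\{j:W_{v''}(j)>3\eta\}$, with $\epsilon=CL^{4r+3}2^{-\lambda_d}$. It yields
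$$I(J;Z_v)\ge\tfrac12I(J;Z_{v'})+\tfrac12I(J;Z_{v''})+\lambda_d\,\mathbb P\{W_{v'}(J)>3\eta,\ W_{v''}(J)>3\eta\}-C\log L.$$
Let $P_d$ be the average of the last probability over the windows of level $d$. Average the inequality within each level, and sum over the levels. The information terms telescope, so that
$$I(J;\mathcal D)\ge\sum_{d=d_0+1}^D\lambda_dP_d-CL\log L.\tag{3}$$

**Step 3.** We bound $P_d$ from below. Let $\Delta_v=|W_{v'}(J)-W_{v''}(J)|/2$, and let $e_d$ be the average of $\mathbb E\Delta_v^2$ over level $d$. The identity
$$\Delta_v^2=\tfrac12W_{v'}(J)^2+\tfrac12W_{v''}(J)^2-W_v(J)^2$$
telescopes, and gives $\sum_de_d\le1$.

If $W_v(J)>4\eta$ and $\Delta_v\le\eta$, then both halves have averages above $3\eta$. Moreover, $\mathbb P\{W_v(J)>4\eta\}\ge\mathbb EW_v(J)-4\eta$. Therefore
$$P_d\ge\mathbb E\overline W(J)-4\eta-e_d/\eta^2.$$
Finally, since $D+\log m=L-O(\log L)$,
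$$\sum_{d=d_0+1}^D\lambda_d=\frac r2(L^2-\log^2m)+O(L\log L).$$
Substituting into (3) leaves an error of order $\eta L^2+L/\eta^2+L\log L=O(L^{7/4})$. $\square$

### B.2 Proof of Theorem 1

Set $\varepsilon=Lm^{-\kappa}$, so that $2\varepsilon\le T^{-x}$ for large $T$. Define
$$W_B(h)=\begin{cases}1\{|\widehat R_B(h)-R(h)|>\varepsilon\}&\text{in the agnostic setting},\\ 1\{R(h)>\varepsilon,\ \widehat R_B(h)=0\}&\text{in the realizable setting}.\end{cases}$$

**Step 1.** We verify the condition of Proposition 1. Apply Lemma 2 with $n=\lceil m^{1/(1+r)}\rceil$. The sum $\sum_{k<n}\alpha(k)$ is at most of order $1$, $\log n$ or $n^{1-r}$, according as $r>1$, $r=1$ or $r<1$. With the agnostic value of $\kappa$, this gives
$$\mathbb E|\widehat R_B(h)-R(h)|\le Cm^{-\kappa}\sqrt{\log m}.\tag{4}$$
In the realizable setting, bound each summand in Lemma 2 by $R(h)$ instead. For $R(h)>\varepsilon$, we obtain
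$$\mathbb P\{\widehat R_B(h)=0\}\le\frac{\mathbb E|\widehat R_B(h)-R(h)|}{R(h)}\le\Big(\frac{8n}{m\varepsilon}\Big)^{1/2}+\frac{2c_0n^{-r}}\varepsilon\le CL^{-1/2}.$$
In both settings, therefore, $\mathbb EW_B(h)\le C\eta^2\le\eta$ for large $T$.

**Step 2.** Let $E$ be the event that $\overline W(h)\ge1-\eta$ for some $h\in\mathcal H$. On $E$, let $J$ be the first such hypothesis. Otherwise let $J$ be an extra symbol, for which all the $W_B$ vanish. Then $\mathbb E\overline W(J)\ge(1-\eta)\mathbb P(E)$, and the entropy of $J$ is at most $1+\mathbb P(E)\log p$. Proposition 1 gives
$$\mathbb P(E)\Big\{(1-\eta)\frac r2(L^2-\log^2m)-\frac{\log p}N\Big\}\le CL^{7/4}.$$
The expression in braces equals $(r/2)L^2\{1-y^2-\theta+o(1)\}$, and $1-y^2-\theta>0$. Hence $\mathbb P(E)\to0$.

**Step 3.** Let $h^*$ minimize the risk. In the agnostic setting, Markov's inequality gives $\overline W(h^*)\le\eta$ with probability at least $1-C\eta$. On this event, $Q(\widehat h)\le Q(h^*)\le R(h^*)+\varepsilon$. If in addition $R(\widehat h)>R(h^*)+2\varepsilon$, then $\overline W(\widehat h)\ge1-\eta$, so $E$ occurs.

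In the realizable setting, $Q(\widehat h)=0$ almost surely, both for Algorithm 1 and for any rule with zero training loss. Thus $R(\widehat h)>\varepsilon$ implies $E$. $\square$

### B.3 Proof of Theorem 2

The proof has five steps. Step 1 constructs a family of processes, and Steps 2 and 3 verify (A2). Step 4 bounds the performance of any learner, and Step 5 chooses the parameters.

**Step 1.** Fix $s>r$ and a large integer $m$. Take $q\in(0,1]$ and an integer $w\ge1$, such that either $w=1$ or $qw^{1+r}\le1/\log m$. Take $\delta_*,\delta_1\in[0,1]$, $\delta_0\in(-1,1)$, and
$$\chi\ge(\delta_1-\delta_0)^2/(1-\delta_0^2).$$
The right side is the chi-squared divergence of a random sign with mean $\delta_1$ from one with mean $\delta_0$. Define
$$\psi(z)=\frac s2\log^2z,\qquad\lambda=(1+q\chi)^{-2m},\qquad\nu(n)=\lambda\,m^{-2r-4}\,2^{\psi(m)-\psi(n)}\,1\{n\ge m\}.$$
For $n\ge m$, we have $\psi(n)-\psi(m)\ge s\log m\,\log(n/m)$. Hence, for large $m$,
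$$\nu(n)\le\lambda n^{-2r-4}.\tag{5}$$

Declare each finite interval $I\subset\mathbb Z$ *active* independently, with probability $\nu(|I|)$. A time is *covered* if it lies in an active interval. By (5), this has probability $\pi\le\sum_nn\nu(n)\le\lambda/4$. Given the intervals, draw independent signs $S_t$, with mean $\delta_1$ at covered times and mean $\delta_0$ elsewhere. We call $(S_t)$ a *decoy sequence*.

Fix a target $j^*\in\{1,\ldots,p\}$, and generate the following independently:

- a decoy sequence $(S_{t,j})_t$ for each $j\ne j^*$;
- i.i.d. signs $S_{t,j^*}$ with mean $\delta_*$;
- i.i.d. uniform signs $Y_t$;
- i.i.d. Bernoulli$(q)$ variables $\zeta_t$.

If $\zeta_u=1$ for some $u\in(t-w,t]$, take the latest such $u$, and set $X_{t,j}=Y_tS_{u,j}$ for all $j$. Otherwise set $X_{t,j}=Y_t$ for all $j$. The process $Z_t=(X_t,Y_t)$ is stationary.

**Step 2.** We bound the maximal correlation of one decoy sequence, observed on a fixed set $G\subset\mathbb Z$. Fix $k\ge1$, and put
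$$M_-^2=(1+\chi)^{|G\cap(-m,0]|},\qquad M_+^2=(1+\chi)^{|G\cap[k,k+m)|}.$$
Let $f_-$ and $f_+$ be functions of $(S_t:t\in G,\,t\le0)$ and $(S_t:t\in G,\,t\ge k)$, each with mean zero and variance one. We claim that
$$|\mathbb Ef_-f_+|\le c_m\big(1+\sqrt\lambda\,M_-M_+\big)k^{-r},\tag{6}$$
where $c_m$ depends only on $m,r,s$, and tends to zero as $m\to\infty$.

*Reduction to two integers.* Let $A_-$ be the largest $a$ such that an active interval contains $[1-a,0]$. Let $A_+$ be the largest $b$ such that an active interval contains $[k,k+b-1]$. Set them to zero if time $0$, respectively $k$, is not covered. Both are almost surely finite.

The covered times in $(-\infty,0]$ are determined by $A_-$ and the intervals inside $(-\infty,-1]$. Those in $[k,\infty)$ are determined by $A_+$ and the intervals inside $[k+1,\infty)$. These two families of intervals and the pair $(A_-,A_+)$ are mutually independent. With $F_\pm(a)=\mathbb E(f_\pm\mid A_\pm=a)$, it follows that
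$$\mathbb Ef_-f_+=\operatorname{cov}\{F_-(A_-),F_+(A_+)\},\qquad\mathbb EF_\pm(A_\pm)^2\le1.$$

For a function $\Phi$ of the active intervals, let $\partial_I\Phi$ be its change when $I$ is switched from inactive to active. Reveal the intervals in any order. The martingale increment of $\Phi$ at $I$ is the centered indicator of $I$, multiplied by a conditional expectation of $\partial_I\Phi$. Therefore
$$|\operatorname{cov}(\Phi,\Psi)|\le\sum_I\nu(|I|)\,\|\partial_I\Phi\|_2\,\|\partial_I\Psi\|_2.$$
In our case only the intervals $I=[1-a,k+b-1]$ with $a,b\ge1$ contribute. Write $n=a+b+k-1$ for the length of $I$. If $A_-^\circ$ is $A_-$ computed with $I$ inactive, then
$$|\partial_IF_-(A_-)|\le|F_-(a)|+|F_-(A_-^\circ)|,\qquad\mathbb EF_-(A_-^\circ)^2\le\{1-\nu(n)\}^{-1}\le2.$$
The same holds for $F_+$. Setting $\phi_\pm=|F_\pm|+2$, we obtain
$$|\mathbb Ef_-f_+|\le\sum_{a,b\ge1}\nu(n)\,\phi_-(a)\,\phi_+(b).\tag{7}$$

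*Bounds on $\phi_\pm$.* First let $a\le m$. Given the intervals inside $(-\infty,-1]$, the laws of the observed past under $A_-=a$ and $A_-=0$ are product measures. They differ in at most $|G\cap(-m,0]|$ factors, so the likelihood ratio of the first to the second has second moment at most $M_-^2$. By the Cauchy–Schwarz inequality,
$$F_-(a)^2\le M_-^2\,\mathbb E(f_-^2\mid A_-=0)\le2M_-^2.$$
Thus $\phi_-(a)\le4M_-$.

Next let $a>m$. The function $\psi$ is concave on $[3,\infty)$. Its tangent at $a$ shows that $\nu(n')\ge e^{-s}\nu(a)$ for $a\le n'\le a+a/\log a$. Consider the event that exactly one active interval contains $0$, and that it starts at $1-a$. This gives
$$\mathbb P(A_-=a)\ge(1-\pi)\sum_{n'\ge a}\nu(n')\ge\frac{a\,\nu(a)}{C\log a}.$$
Both bounds also hold on the future side. Consequently,
$$\sum_{a\ge1}\omega_\pm(a)\phi_\pm(a)^2\le C,\qquad\text{where}\quad\omega_\pm(a)=\begin{cases}1/(mM_\pm^2),&a\le m,\\ a\,\nu(a)/\log a,&a>m.\end{cases}$$
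Applying the Cauchy–Schwarz inequality to (7),
$$|\mathbb Ef_-f_+|^2\le C\sum_{a,b\ge1}\frac{\nu(n)^2}{\omega_-(a)\,\omega_+(b)}.\tag{8}$$

*Evaluation of the sum.* If $a,b>m$, concavity and monotonicity give
$$\psi(a)+\psi(b)\le2\psi(n/2)=2\psi(n)-2s\log n+s.$$
Since $n\ge\max(a,b,k)$, it follows that
$$\frac{\nu(n)^2}{\nu(a)\nu(b)}\le2^sn^{-2s}\le2^sk^{-2r}(ab)^{-(s-r)}.$$
These terms of (8) sum to at most $2^sk^{-2r}(\sum_{a>m}a^{-1-(s-r)}\log a)^2$, and the last factor tends to zero as $m\to\infty$.

Now let $a\le m$, the case $b\le m$ being symmetric. Only $n\ge\max(m,k)$ contributes. Then $1/\omega_-(a)\le nM_-^2$. Also $\nu(n)/\omega_+(b)\le M_+^2$, because $\nu(n)\le1/m$, and $\nu(n)\le\nu(b)$ when $b>m$. Each $n$ arises from at most $n$ pairs. By (5), these terms sum to at most
$$M_-^2M_+^2\sum_{n\ge\max(m,k)}n^2\nu(n)\le2\lambda M_-^2M_+^2\,k^{-2r}/m.$$
This proves (6).

**Step 3.** We verify (A2). Let $V_t=(Y_t,\zeta_t,\zeta_tS_{t,1},\ldots,\zeta_tS_{t,p})$, and take events $E_-\in\sigma(V_t:t\le0)$ and $E_+\in\sigma(V_t:t\ge k)$.

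Condition on the sequences $Y$ and $\zeta$, and put $G=\{t:\zeta_t=1\}$. The $p$ sign sequences are independent, and the target sequence is i.i.d. By tensorization, the conditional covariance of $1_{E_-}$ and $1_{E_+}$ is bounded in absolute value by the right side of (6), whatever the value of $p$.

The conditional probabilities of $E_-$ and $E_+$ depend on disjoint parts of $(Y,\zeta)$, so they are independent. Moreover, $\mathbb EM_-M_+\le(1+q\chi)^m=\lambda^{-1/2}$. Hence the mixing coefficients of $V$ satisfy
$$\alpha_V(k)\le2c_mk^{-r}.$$

The observation $Z_t$ is a function of $V_{t-w+1},\ldots,V_t$. If $w=1$ or $k\ge2w$, this gives $\alpha(k)\le\alpha_V(k-w+1)\le2^{r+1}c_mk^{-r}$. Otherwise, $(Z_t)_{t\ge k}$ coincides with a function of $(V_t)_{t\ge k}$ unless $\zeta_u=1$ for some $u\in(k-w,k)$. So
$$\alpha(k)\le\alpha_V(k)+2wq\le\{2c_m+2^{r+1}/\log m\}k^{-r}.$$
Thus (A2) holds once $m$ exceeds a constant depending only on $r,s,c_0$.

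**Step 4.** We show that the target is hidden among the decoys. For $\delta\in(0,1]$, set
$$\delta_*=\delta_1=\delta,\qquad\chi=2\delta^2,\qquad\delta_0=-\delta\pi/(1-\pi).$$
This is not circular, since $\pi$ is determined by $r,s,m,q,\chi$. As $|\delta_0|\le\delta/3$, the requirement on $\chi$ holds. Every decoy sign now has mean zero.

Suppose $m,w\le T$, and draw $j^*$ uniformly. Call a decoy *disguised* if its interval $[1-T,T]$ is active in all $N$ trajectories. Let $\mathcal K$ consist of the target and the disguised decoys. Then
$$|\mathcal K|-1\sim\text{Binomial}\{p-1,\ \nu(2T)^N\}.$$
The data involve only signs at times in $[1-T,T]$. There, each member of $\mathcal K$ has i.i.d. signs with mean $\delta$. Thus, for any set $K$, neither the probability of $\{\mathcal K=K\}$ nor the law of $\mathcal D$ on that event depends on which member of $K$ is the target. Given $(\mathcal D,\mathcal K)$, the target is therefore uniform on $\mathcal K$.

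Put $\gamma=1-(1-q)^w$. The marginal law of $Z_t$ is a mixture of two components. With weight $1-\gamma$, all coordinates equal the label. With weight $\gamma$, the mass function is $2^{-p-1}(1+\delta x_{j^*}y)$. For a classifier $h$, let $\beta_j(h)=2^{-p}\sum_xh(x)x_j$. Then
$$R(h)-R(h_{j^*})\ge\frac{\gamma\delta}2\{1-\beta_{j^*}(h)\}.$$
By Bessel's inequality, at most $\varepsilon^{-2}$ indices have $\beta_j(h)\ge\varepsilon$. Hence, for any learner and any fixed $\varepsilon\in(0,1)$,
$$\mathbb P\Big\{R(\widehat h)-R(h_{j^*})\le\frac{\gamma\delta}2(1-\varepsilon)\Big\}\le\mathbb E\,\frac1{\varepsilon^2|\mathcal K|}.\tag{9}$$
The right side tends to zero if $p\,\nu(2T)^N\to\infty$. Since (9) holds on average over $j^*$, it holds for some fixed target.

**Step 5.** We use three choices of parameters, with $y\in(0,1)$.

| Choice | $m$ | $q$ | $w$ | $\delta$ | $\gamma\delta$ |
|---|---|---|---|---|---|
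| (i) | $\lceil T^y\rceil$ | $1$ | $1$ | $m^{-1/2}$ | $m^{-1/2}$ |
| (ii) | $\lceil T^y\rceil$ | $1/m$ | $\lfloor(m/\log m)^{1/(1+r)}\rfloor$ | $1$ | $m^{-r/(1+r)+o(1)}$ |
| (iii) | $\lceil L\rceil$ | $1$ | $1$ | $1$ | $1$ |

Choices (ii) and (iii) are realizable. We have $\lambda\ge e^{-4}$ in (i) and (ii), and $\lambda=9^{-m}$ in (iii). In every case,
$$\log\{1/\nu(2T)\}=\frac s2(L^2-\log^2m)+O(L).\tag{10}$$

For (a), choose $y$ with $\sqrt{1-\theta}<y<\min(1,x/\kappa)$, and then $s>r$ with $s(1-y^2)<r\theta$. By (C1) and (10), $p\,\nu(2T)^N\to\infty$. Use (i) in the agnostic setting with $r\ge1$, and (ii) otherwise. Then $\gamma\delta=T^{-\kappa y+o(1)}$, and (9) with $\varepsilon=1/2$ gives the claim.

For (b), use (iii) with $r<s<r\theta$. Again $p\,\nu(2T)^N\to\infty$. Now $\gamma\delta=1$ and $X_t$ is uniform, so (9) gives the claim. $\square$

### B.4 Proof of Corollary 1

Put $A=2\log p/(rN)$. Passing to a subsequence, suppose that $\log(1/\varepsilon)/(\kappa\sqrt A)\to c<\infty$. For fixed $u>0$, take $T=\lceil2^{u\sqrt A}\rceil$. Then (C1) holds with $\theta=u^{-2}$, and $\varepsilon=T^{-\kappa c/u+o(1)}$.

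This length suffices if $u^2>1+c^2$, by Theorem 1. It does not suffice if $1<u^2<1+c^2$, by Theorem 2(a), nor if $u<1$, by Theorem 2(b). Since a learner may discard observations, sufficiency is monotone in $T$. Hence $\log^2T^*/A\to1+c^2$. $\square$

### B.5 Proof of Theorem 3

For (a), we may assume that $T$ is large. Take $m=\lceil L^{1/\kappa}\rceil$ with the agnostic value of $\kappa$, and set $W_B(h)=1\{|\widehat R_B(h)-R(h)|>\eta\}$. By (4), $\mathbb EW_B(h)\le\eta$. The blocks cover a fraction at least $1-3/L$ of the data, so
$$|R(h)-\widehat R(h)|\le\overline W(h)+\eta+3/L.$$
Apply Proposition 1 with $J=\widehat h$, and absorb $\log^2m=O(\log^2L)$ into its error term.

For (b), fix a small $\varepsilon>0$. Use the process of Section B.3, Step 1, with
$$s=(1+\varepsilon)r,\quad m=\lceil L\rceil,\quad q=w=\delta_*=\delta_1=1,\quad\delta_0=\varepsilon-1,\quad\chi=2/\varepsilon.$$
Take $p=\lceil2^{(1+2\varepsilon)rNL^2/2}\rceil$ and $j^*=1$. Condition (A2) and equation (10) still hold, so a disguised decoy exists with probability tending to one. It has training loss zero, and risk $(1-\pi)(1-\varepsilon/2)$.

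With probability $\tau/(1+3\varepsilon)$, let the learner return the first $h_j$, $j\ne1$, with zero training loss, if there is one. In all other cases, let it return $h_1$. The entropy of the output is at most $1+\tau\log p/(1+3\varepsilon)$, which is at most $\tau rNL^2/2$ for large $T$. Its expected generalization gap is $\tau(1-\varepsilon/2)/(1+3\varepsilon)-o(1)$. This exceeds $\tau'$ when $\varepsilon$ is small. $\square$

### B.6 Proof of Proposition 2

Choose $z$ with $\max(1/2,1-x)<z<\sqrt\theta$, and $s>r$ with $sz^2<r\theta$. Let $n=\lceil T^z\rceil$. Use choice (iii) of Section B.3, but give the target the mean $\delta_*=n/(2T)$. Condition (A2) is unaffected, and every decoy has excess risk $n/(4T)>T^{-x}$.

We have $\log\{1/\nu(n)\}\le sz^2L^2/2+O(L)$, so $p\,\nu(n)^N\to\infty$. With probability tending to one, some decoy therefore has the interval $[1,n]$ active in every trajectory. Condition on the intervals, and take the first such decoy.

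Its $NT$ signs are independent. Their average has mean at least $n/T-2\pi$, where $\pi\le9^{-L}\le T^{-3}$. The average sign of the target has mean $n/(2T)$. Both averages have standard deviation at most $T^{-1/2}=o(n/T)$. Hence, with probability tending to one, this decoy has a strictly smaller training loss than the target, and every minimizer of $\widehat R$ is a decoy. $\square$

### B.7 Two auxiliary lemmas

The first lemma is the information inequality for one doubling.

**Lemma 1.** *Let $U,V$ be random elements with $\alpha(\sigma(U),\sigma(V))\le a$. Let $A$ and $B$ be random subsets of a countable set $\mathcal J$, determined by $U$ and $V$ respectively. Suppose $\mathbb P(j\in A)\le\pi$ and $\mathbb P(j\in B)\le\pi$ for all $j$. Then, for any $\mathcal J$-valued $J$ with $I(J;U,V)<\infty$, and any positive $\epsilon\ge\pi+8a$,*
$$I(J;U,V)\ge\tfrac12I(J;U)+\tfrac12I(J;V)+\mathbb P(J\in A\cap B)\log(1/\epsilon)-1.$$

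*Proof.* Let $f,g,h$ be the conditional mass functions of $J$ given $U$, given $V$, and given $(U,V)$. Define two random vectors in the unit ball of $\ell^2(\mathcal J)$ by
$$u_j=\sqrt{f(j)}\,1\{j\in A\},\qquad v_j=\sqrt{g(j)}\,1\{j\in B\}.$$
Any two signs determined by $U$ and $V$ have covariance at most $4a$ in absolute value. For finitely valued $u,v$, apply Grothendieck's inequality to their joint mass function minus the product of its marginals. This gives
$$\mathbb E\langle u,v\rangle\le\langle\mathbb Eu,\mathbb Ev\rangle+8a,$$
and the general case follows by approximation with simple functions.

By the Cauchy–Schwarz inequality, $(\mathbb Eu_j)^2\le\pi\,\mathbb P(J=j)$. Thus $\|\mathbb Eu\|^2\le\pi$, and likewise for $v$. It follows that $\mathbb E\langle u,v\rangle\le\epsilon$. Now put
$$\Xi=\frac{\sqrt{f(J)g(J)}}{h(J)}\;\epsilon^{-1\{J\in A\cap B\}}.$$
Conditioning on $(U,V)$,
$$\mathbb E\,\Xi\le\mathbb E\sum_j\sqrt{f(j)g(j)}+\epsilon^{-1}\mathbb E\langle u,v\rangle\le2.$$
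By Jensen's inequality, $\mathbb E\log\Xi\le1$. The claim follows, since
$$\mathbb E\log\Xi=\tfrac12I(J;U)+\tfrac12I(J;V)-I(J;U,V)+\mathbb P(J\in A\cap B)\log(1/\epsilon).\qquad\square$$

The second lemma treats one hypothesis on one block. Bounds of this type are known; compare Rio (2017, Chapter 3). We include a short proof.

**Lemma 2.** *Set $\alpha(0)=1$. For a block $B$ of length $m$, any fixed $h$, and any integer $n\ge1$,*
$$\mathbb E|\widehat R_B(h)-R(h)|\le\Big[\frac8m\sum_{k=0}^{n-1}\min\{\alpha(k),R(h)\}\Big]^{1/2}+2\alpha(n).$$

*Proof.* Let $\xi_t=\ell(h,Z_t)-R(h)$, $\mathcal F_t=\sigma(Z_u:u\le t)$, and $e_t=\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-n})$. Then $|e_t|\le1$, and $\mathbb E|\xi_t-e_t|\le2\alpha(n)$ by (1).

For $k\ge n$, we have $\mathbb Ee_te_{t+k}=0$. For $0\le k<n$, another use of (1) gives
$$|\mathbb Ee_te_{t+k}|\le\mathbb E|\mathbb E(e_{t+k}\mid\mathcal F_t)|\le2\,\mathbb E|\mathbb E(\xi_{t+k}\mid\mathcal F_t)|\le4\min\{\alpha(k),R(h)\}.$$
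Therefore $\mathbb E(\sum_{t\in B}e_t)^2\le8m\sum_{k<n}\min\{\alpha(k),R(h)\}$. The triangle and Cauchy–Schwarz inequalities finish the proof. $\square$
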